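# Error Estimate Without the Mesh Ratio for Spherical Neural Network Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $d\ge 2$ and let $\sigma$ be any bounded sigmoidal function. We prove that samples on an arbitrary set $X$ of $n$ points of $\mathbb S^d$ can be interpolated by an $n$-neuron network $\sum_{j=1}^n c_j\sigma(w_j\cdot x+b_j)$ with uniform error at most $C\omega(f,h_X)$ for every continuous target $f$. Here $\omega$ is the modulus of continuity, $h_X$ is the mesh norm, and $C$ depends only on $d$ and $\sup|\sigma|$. For targets in $C^r$ with $1\le r<(d+1)/2$, the error is $O(h_X^r)$. For the Heaviside activation and every $X$, neither the number of neurons nor these orders can be improved. The proof is an existence proof, and the network depends nonlinearly on the samples.

**Keywords** Spherical neural network · Exact interpolation · Error estimate · Mesh norm · Fixed point

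**Mathematics Subject Classification** 41A25 · 41A05 · 41A63

## 1 Introduction

Measurements on a sphere are seldom evenly spaced. An interpolation method for them should use no more basis functions than there are samples. Its error should also be governed by the largest hole in the data, however strongly the points cluster elsewhere.

The classical methods meet these demands under additional assumptions. Narcowich and Ward [15] obtained spherical polynomials that interpolate and are near-best approximants, with a degree determined by the smallest distance between the points. For spherical radial basis functions, Jetter, Stöckler and Ward [4] proved mesh norm estimates for targets in the native space. Narcowich et al. [14] treated rougher targets, with constants depending on the mesh ratio. Hangelbroek, Narcowich and Ward [3] bounded the Lebesgue constants of certain kernels on quasi-uniform sets. Mhaskar et al. [13] gave a general principle for adding interpolation constraints to an approximant, at a cost that again depends on the separation.

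For neural networks, $n$ neurons with a continuous nonpolynomial activation can interpolate $n$ samples [16, Theorem 5.1], but this says nothing about the error between the samples. Uniform approximation rates were derived from discrepancy theory by Ma, Siegel and Xu [10] for Heaviside networks and by Siegel [18] for powers of ReLU. Recent rates on the sphere for particular classes of activations appear in [1,6].

The closest result is due to Lin, Zeng and Xu [8], building on [7,9]. For a bounded sigmoidal $\sigma$, they constructed an interpolating spherical neural network (SNN) $\sum_{j=1}^n c_j\sigma(a_jg(x)+b_j)$ with error at most
$$C\tau_X^d\,\omega(f,h_X),$$
where $\tau_X$ is the mesh ratio. Their inner function $g$ is not affine. It is a generalized distance built from a path through all the sample points.

We work with the standard SNNs
$$N_n(x)=\sum_{j=1}^n c_j\sigma(w_j\cdot x+b_j),\qquad w_j\in\mathbb R^{d+1},\quad b_j,c_j\in\mathbb R. \tag{1}$$

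**Problem.** Given distinct nodes $x_1,\dots,x_n\in\mathbb S^d$ and samples $f_i=f(x_i)$ of a continuous function, find an SNN (1) with
$$N_n(x_i)=f_i,\qquad i=1,\dots,n, \tag{2}$$
whose error bound depends on the nodes only through $h_X$.

We solve this problem for $d\ge2$ and every bounded sigmoidal $\sigma$, continuous or not. With the same number of neurons as in [8], Theorem 2 removes the factor $\tau_X^d$, uses affine inner functions, and gives every order $h_X^r$ with $1\le r<(d+1)/2$ for $C^r$ targets. Theorem 3 shows that, for this class of activations, the number of neurons and the orders are best possible on every node set. Unlike the construction in [8], ours is not explicit, and its constants are large.

The difficulty is the count of neurons. One can approximate $f$ first and then correct each sample with a neuron concentrated on a tiny cap, but the corrections alone use all $n$ neurons. Every approximating neuron must therefore make one correction unnecessary. We achieve this by attaching to it a short chain of nodes, on which the residual can be fitted with one neuron fewer after a very small change of its weight. A fixed point theorem makes all these changes compatible.

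Section 2 collects notation and two auxiliary lemmas. Section 3 proves the existence theorem that saves the neurons. Section 4 derives the error estimate and its optimality.

## 2 Preliminaries

We write $|x-y|$ for Euclidean distance, $\operatorname{dist}(x,y)$ for geodesic distance, and $\|\cdot\|$ for the supremum norm. The mesh norm, separation radius and mesh ratio of $X=\{x_i\}_{i=1}^n$ are
$$h=h_X=\max_{x\in\mathbb S^d}\min_i\operatorname{dist}(x,x_i),\qquad q_X=\tfrac12\min_{i\ne k}\operatorname{dist}(x_i,x_k),\qquad \tau_X=h_X/q_X .$$
A function $\sigma$ is sigmoidal if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$; thus $\|\sigma\|\ge1$. The Heaviside function is $H=\mathbf 1_{(0,\infty)}$. Constants $C,c>0$, and those implied by $O(\cdot)$, depend only on $d$ and $r$.

Let $\omega(f,t)=\sup\{|f(x)-f(y)|:\operatorname{dist}(x,y)\le t\}$, which equals the rotation modulus of [8]. Let $E_k(f)$ be the uniform distance from $f$ to the space $\Pi_k$ of spherical polynomials of degree at most $k$. We measure smoothness by the seminorm
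$$\Omega_r(f,h)=\sup_{k\ge0}\ \min\{1,(k+1)h\}^r E_k(f).$$
Jackson's inequalities [17] state that $E_k(f)\le C\omega(f,1/(k+1))$ and $E_k(f)\le C(k+1)^{-r}\|f\|_{C^r}$, where $C^r$ is the Hölder space for noninteger $r$. Since $\omega(f,\lambda t)\le(1+\lambda)\omega(f,t)$, they give, for $r\ge1$,
$$\Omega_r(f,h)\le C\omega(f,h),\qquad \Omega_r(f,h)\le Ch^r\|f\|_{C^r}. \tag{3}$$
Bernstein's inequality on great circles gives
$$|P(x)-P(y)|\le k\operatorname{dist}(x,y)\|P\|,\qquad P\in\Pi_k. \tag{4}$$

Most of the work is done with Heaviside neurons, whose values at nodes on their boundaries we allow ourselves to choose.

**Definition 1** A *threshold interpolant of $f$ with bound $\mathcal E$* consists of at most $n$ triples $(c_j,g_j,\chi_j)$. Here $c_j\in\mathbb R$, the function $g_j$ is affine and vanishes at no more than two nodes, and $\chi_j:X\to\{0,1\}$ agrees with $H(g_j)$ at the other nodes. We require $\sum_jc_j\chi_j=f$ on $X$ and, for all $y\in\mathbb S^d$,
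$$\Big|f(y)-\sum_jc_jH(g_j(y))\Big|\le\mathcal E,\qquad \sum_{j:\,g_j(y)=0}|c_j|\le\mathcal E .$$

We pass from $H$ to $\sigma$ by making the neurons steep, as in [8,9].

**Lemma 1** *Let $\sigma$ be bounded and sigmoidal, $f\in C(\mathbb S^d)$ and $\mathcal E>0$. Suppose that every continuous function sufficiently close to $f$ has a threshold interpolant with bound $\mathcal E$. Then some SNN (1) interpolates $f$ on $X$ and satisfies $\|f-N_n\|\le4\|\sigma\|\mathcal E$.*

*Proof* Let $\Gamma_n$ be the largest $\ell_\infty\to\ell_1$ norm of the inverse of an invertible $n\times n$ matrix of zeros and ones. For small $\beta>0$, choose a continuous $\tilde f$ with $\|f-\tilde f\|\le\beta$ whose values on $X$ are linearly independent over $\mathbb Q$. Take a threshold interpolant of $\tilde f$. The matrix $(\chi_j(x_i))$ has rank $n$, since otherwise a nonzero rational vector would annihilate these values. Hence it is square and invertible.

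By compactness there is $\delta>0$ such that, for each $y$, the functions $g_j$ with $|g_j(y)|\le\delta$ have a common zero on $\mathbb S^d$. Therefore
$$\sum_{j:\,|g_j(y)|\le\delta}|c_j|\le\mathcal E .$$
An affine function can take arbitrary values at two points. So there are affine $\tilde g_j$, without zeros on $X$, such that $\|\tilde g_j-g_j\|\le\delta/2$ and $H(\tilde g_j)=\chi_j$ on $X$.

As $\gamma\to\infty$, the matrix $(\sigma(\gamma\tilde g_j(x_i)))$ tends to $(\chi_j(x_i))$. For large $\gamma$ we thus obtain an interpolant $N^\gamma=\sum_jc_j^\gamma\sigma(\gamma\tilde g_j)$ of $f$, with $\limsup_\gamma\sum_j|c_j^\gamma-c_j|\le\Gamma_n\beta$. Moreover, $\sigma(\gamma\tilde g_j)\to H(g_j)$ uniformly on $\{|g_j|>\delta\}$. Consequently,
$$\limsup_{\gamma\to\infty}\|f-N^\gamma\|\le\beta+\mathcal E+(1+\|\sigma\|)\mathcal E+\|\sigma\|\Gamma_n\beta .$$
This is less than $4\|\sigma\|\mathcal E$ when $\beta$ is small. □

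We also use Matoušek's theorem [11]. Let $d\ge2$, and suppose a set system on $N$ points induces $O(k^d)$ subsets on any $k$ of them. Then the points can be colored by $\pm1$ so that the sum over each set is $O(N^{1/2-1/(2d)})$. The next lemma follows by the standard halving argument [12]; compare its use for networks in [10].

**Lemma 2** *Let $d\ge2$, and let $(\varepsilon_\nu,g_\nu)$, $1\le\nu\le M$, be random pairs consisting of a sign and an affine function. There are realizations $(\varepsilon_\nu^*,g_\nu^*)$, each avoiding a prescribed null set, such that for all $y\in\mathbb S^d$,*
$$\Big|\sum_\nu\varepsilon_\nu^*H(g_\nu^*(y))-\sum_\nu\mathbb E\,\varepsilon_\nu H(g_\nu(y))\Big|\le CM^{\frac12-\frac1{2d}},$$
$$\#\{\nu:g_\nu^*(y)=0\}\le\sum_\nu\mathbb P(g_\nu(y)=0)+CM^{\frac12-\frac1{2d}} .$$

*Proof* Consider the test sets $\{(\varepsilon,g):\varepsilon=\varepsilon_0,\ g(y)>0\}$ and $\{(\varepsilon,g):g(y)=0\}$, where $y\in\mathbb S^d$ and $\varepsilon_0=\pm1$. They induce $O(k^d)$ subsets on $k$ pairs, because $k$ affine functions have $O(k^d)$ sign patterns on $\mathbb S^d$. Empirical frequencies converge uniformly over such a family [19]. Hence, for some $u$, each $\nu$ has a list of $2^u$ realizations outside its null set whose frequencies in all test sets are within $1/M$ of the probabilities.

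Split each list into couples, giving $N=2^{u-1}M$ couples in all. Each test set defines two sets of couples, according as it contains the first or the second member. Color the couples by Matoušek's theorem for all these sets. Keep the first member of each positive couple and the second member of each negative couple.

In each test set, the number of retained pairs differs from half the previous number by $O(N^{1/2-1/(2d)})$. The sum of the $M$ frequencies therefore changes by at most $C2^{-u}(2^uM)^{1/2-1/(2d)}$. Repeat until each list has one member, and sum the geometric series. □

## 3 Existence of Exact Interpolation SNN

In this section $d\ge2$. We first describe the chains of nodes on which a neuron is saved.

Consider the triangular lattice generated by $(0,1)$ and $(\sqrt3/2,1/2)$. A *face* is a lattice point, the two endpoints of a unit edge, or the three vertices of a unit triangle. The points of a face lie within $0.58$ of its barycenter. All other lattice points are farther than $0.86$ from the barycenter.

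An *arm* of depth $i\ge2$ and length $B\ge2$ consists of the following lattice points, where $k'=k-\operatorname{sgn}k$:
$$\begin{aligned}
a_k&=(\sqrt3k,0), && -i\le k\le B,\\
b_k^\pm&=\tfrac12(a_k+a_{k'})\pm(0,\tfrac12), && -i\le k\le B,\ k\ne0,\\
z_k^\pm&=b_k^\pm\pm(0,1), && 1\le k\le B .
\end{aligned}$$
We call $a_0$ its *port* and $a_{-i}$ its *base*. For a subset $Z$ of the points $z_k^\pm$, let $\mathcal F_Z$ consist of the faces

- $\{a_{k'},b_k^+,b_k^-\}$, $\{b_k^+,a_k\}$ and $\{b_k^-,a_k\}$ for $k\ne0$;
- $\{z_k^\pm,b_k^\pm\}$ if $z_k^\pm\in Z$, and $\{z_k^\pm\}$ otherwise.

The number of these faces is one less than the number of points. Their indicator functions are all annihilated by the functional
$$\Lambda_Z(u)=u(a_0)+\sum_{k\ne0}2^{-|k|}\big(u(a_k)-u(b_k^+)-u(b_k^-)\big)+\sum_{z_k^\pm\in Z}2^{-k}u(z_k^\pm).$$

Part (b) below uses the familiar tolerance of redundant digit expansions to errors; see, for example, [2].

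**Lemma 3** *Let $u$ be a real function on an arm.*

*(a) If $\Lambda_Z(u)=0$, then $u$ is a linear combination of the indicators of the faces in $\mathcal F_Z$, with coefficients at most $8\|u\|$ in modulus.*

*(b) If $T>0$ and $\|u-T\|\le T/100$, then $0\le\Lambda_Z(u)\le2^{1-B}T$ for some $Z$.*

*Proof* (a) Give the face containing $z_k^\pm$ the coefficient $u(z_k^\pm)$, and subtract these terms from $u$. The remainder $v$ satisfies $\|v\|\le2\|u\|$. Starting from $\alpha_{B+1}=\alpha_{-i-1}=0$, define
$$\alpha_k=\tfrac12\big(\alpha_{k+\operatorname{sgn}k}+v(b_k^+)+v(b_k^-)-v(a_k)\big),\qquad k\ne0 .$$
By induction, $|\alpha_k|\le3\|v\|$. Give the $k$th triangle the coefficient $\alpha_k$, and the edge $\{b_k^\pm,a_k\}$ the coefficient $v(b_k^\pm)-\alpha_k$. The resulting combination agrees with $u$ except possibly at $a_0$. It agrees there too, because $\Lambda_Z$ annihilates both functions.

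(b) We have $\Lambda_\emptyset(1)=-1+2^{-i}+2^{-B}$, and the weights of $\Lambda_\emptyset$ have absolute sum less than $7$. Hence $-1.07T\le\Lambda_\emptyset(u)<0$.

List the positive numbers $2^{-k}u(z_k^\pm)$ in order of increasing $k$. Their sum is at least $1.98(1-2^{-B})T>1.07T$. Each is at most $2^{1-B}T$ plus the sum of its successors, since
$$1.01\cdot2^{-k}\le2^{1-B}+1.98(2^{-k}-2^{-B}).$$
By backward induction along the list, consecutive subset sums differ by at most $2^{1-B}T$. Take $Z$ corresponding to the smallest subset sum that is at least $-\Lambda_\emptyset(u)$. □

A *star* is a unit lattice triangle, called its *core*, with arms based at some of its vertices and pointing away from its barycenter. Rotation by $120^\circ$ about the barycenter preserves the lattice, and the arms are disjoint subsets of the lattice.

To *place* a star, scale it by $20h$ and put it in a two-dimensional plane tangent to $\mathbb S^d$, with the barycenter of the core at the point of tangency. We require the scaled star to lie within $\sqrt h$ of that point. Every point of the star is then within $2h$ of a node. We choose such a node and identify the two; distinct points receive distinct nodes. Different placed stars are required to be at least $100h$ apart.

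Consider a Euclidean ball about the barycenter of a face, with radius between $14h$ and $15h$. Among the nodes of all the stars, it contains exactly those of that face. Choose the radius so that no node of $X$ lies on its boundary. On the sphere, the indicator of a ball has the form $H(g)$ with $g$ affine, so each face is realized by one neuron. The closed balls of all faces have bounded overlap.

A *scheme* consists of the following data.

(A1) Finitely many placed stars. Two different stars $S_\pm$ each have a distinguished core vertex $x_\pm$ that carries no arm. We call $x_\pm$ the *anchors*.

(A2) Affine functions $g_j$ and signs $\varepsilon_j$, $j\in J$. The zeros of each $g_j$ in $X$ are one or two ports. The port of each arm $A$ is a zero of exactly one function $g_{j(A)}$.

(A3) The following graph is a tree. Its vertices are the stars and the indices in $J$, and each arm $A$ is an edge joining its star $S(A)$ to $j(A)$.

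We write $i_A$ and $B_A$ for the depth and length of $A$.

**Theorem 1** *Fix a scheme, a function $f\in C(\mathbb S^d)$ and $T>0$. Suppose that real numbers $c_0$, $(c_j)_{j\in J}$ and $(t_S)$ depend continuously on*
$$e=(e_A)\in\mathcal B:=\prod_A[0,2^{1-B_A}T].$$
*Suppose also that for every $e\in\mathcal B$ we have $|t_S|\le2T$ and*
$$2^{-i_A}t_{S(A)}-\varepsilon_{j(A)}c_{j(A)}=e_A\quad\text{for every arm }A, \tag{5}$$
$$f(x_\pm)-c_0-\sum_{j\in J}c_jH(g_j(x_\pm))=t_{S_\pm}, \tag{6}$$
$$\Big|f(y)-c_0-\sum_{j\in J}c_jH(g_j(y))-T\Big|+\sum_{j:\,g_j(y)=0}|c_j|\le\frac T{100}\quad\text{for all }y\in\mathbb S^d. \tag{7}$$
*Then $f$ has a threshold interpolant with bound $CT$.*

*Proof* At the zeros of $g_j$ in $X$, provisionally set $\chi_j=1$ if $\varepsilon_j=1$ and $\chi_j=0$ if $\varepsilon_j=-1$. Elsewhere set $\chi_j=H(g_j)$. By (7), the residual $u_e=f-c_0-\sum_jc_j\chi_j$ satisfies $|u_e-T|\le T/100$ on $X$.

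Call an arm $A$ *passive* at $e$ if one of its functionals $\Lambda_Z$ vanishes at $u_e$, and *active* otherwise. Put
$$\Phi_A(e)=\begin{cases}[0,2^{1-B_A}T],&A\text{ passive},\\[2pt] \big\{\min\{\Lambda_Z(u_e):\Lambda_Z(u_e)>0\}\big\},&A\text{ active}.\end{cases}$$
By Lemma 3(b), this is a nonempty closed convex subset of $[0,2^{1-B_A}T]$. Near a point where $A$ is active, the signs of the finitely many $\Lambda_Z(u_e)$ are constant, so $\Phi_A$ is a continuous function there. At a point where $A$ is passive, $\Phi_A$ contains every possible limit.

Thus $\Phi=\prod_A\Phi_A$ has closed graph and nonempty convex values in the compact convex set $\mathcal B$. Kakutani's theorem [5] gives $e\in\Phi(e)$. Fix this $e$.

At the port of each active arm $A$, switch the value of $\chi_{j(A)}$. This adds $\varepsilon_{j(A)}c_{j(A)}$ to the residual at that node. Next, for each star $S$, take the subset of its core formed by the bases of its active arms and its anchor, if it has one. If this set is nonempty it is a face, and we add its neuron with weight $t_S$.

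Let $u'$ be the new residual. It is $O(T)$, and it vanishes at the anchors by (6). On a passive arm, $u'=u_e$. On an active arm, choose $Z$ with $\Lambda_Z(u_e)=e_A$. Then (5) gives
$$\Lambda_Z(u')=e_A+\varepsilon_{j(A)}c_{j(A)}-2^{-i_A}t_{S(A)}=0 .$$
By Lemma 3(a), the residual on every arm $A$ can therefore be removed by $\#A-1$ face neurons with weights $O(T)$. These neurons do not affect the other arms or the anchors.

By bounded overlap, the residual at each of the remaining $n-2-\sum_A\#A$ nodes is $O(T)$. Remove it by the indicator of a tiny cap containing only that node. Take these caps with disjoint closures and no nodes on their boundaries.

The network now interpolates $f$. Including the constant $c_0H(1)$, its number of neurons is at most
$$1+\#J+\#\{\text{stars}\}+\sum_A(\#A-1)+\Big(n-2-\sum_A\#A\Big).$$
This equals $n$, since $\#J+\#\{\text{stars}\}=\#\{\text{arms}\}+1$ by (A3). Both bounds in Definition 1 follow from (7) and the bounded overlap of the added caps. □

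## 4 Interpolation Error Estimate

We first construct an approximate interpolant whose neuron boundaries pass through prescribed nodes. We then build a scheme around it and apply Theorem 1.

Let $d\ge2$ and $1\le r<(d+1)/2$. Fix integers $p\ge2$ and $m$ with
$$pr\le m\le\tfrac12(p-1)(d+1)-2,$$
which is possible for large $p$. Let $Q,K\ge4$ be powers of two. We shall choose $Q$ in terms of $d$, and then $K$ large in terms of $d$ and $r$. *Until $K$ is fixed, all constants are independent of $K$.* Put $T=K^{m+1}$ and, for $l\ge0$,
$$\lambda_l=KQ^l,\qquad s_l=\lambda_lh,\qquad R_l=\lambda_l^ph,\qquad M_l=(R_l/s_l)^d,\qquad q_l=\lambda_l^{m+1}/M_l .$$
The choice of $p$ and $m$ ensures
$$q_l\le q_lM_l^{\frac12-\frac1{2d}}\le\lambda_l^{-1}. \tag{8}$$

When $R_0\le1$, let $L$ be the largest index with $R_L\le1$. For $0\le l\le L$, let $\Xi_l$ be a maximal $s_l$-separated subset of the sphere in the Euclidean metric. We treat the sets $\Xi_l$ as disjoint index sets.

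Divide each $\Xi_l$ into *groups*. The set $\Xi_L$ is a single group. For $l<L$, take a maximal $R_l$-separated set of *centers*, and group the points of $\Xi_l$ by their nearest center. Each group has diameter $O(R_l)$ and $O(M_l)$ members, and a ball of radius $O(R_l)$ meets $O(1)$ groups.

**Lemma 4** *Suppose $K$ is sufficiently large, $R_0\le1$ and $\Omega_r(f,h)\le1$. For each $l\le L$ and $\xi\in\Xi_l$, let $x_\xi$ be a node with $|x_\xi-\xi|\le s_l/3$. Then there are a constant $c_*$, signs $\varepsilon_\xi$ and affine functions $g_\xi$ such that, for all $y\in\mathbb S^d$,*
$$\Big|f(y)-c_*-\sum_{l=0}^Lq_l\sum_{\xi\in\Xi_l}\varepsilon_\xi H(g_\xi(y))\Big|\le CK^m,\qquad \sum_{l=0}^Lq_l\,\#\{\xi\in\Xi_l:g_\xi(y)=0\}\le C .$$
*For $\xi\in\Xi_l$, the only zero of $g_\xi$ in $X$ is $x_\xi$, and $g_\xi(y)<0$ whenever $y\in\mathbb S^d$ and $|y-x_\xi|\ge R_l$.*

*Proof* Fix a smooth nonincreasing $\psi$ on $[0,\infty)$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Define
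$$\mathcal A_lv(y)=\kappa_l^{-1}\int_{\mathbb S^d}\psi(|y-x|/R_l)\,v(x)\,dx,$$
where $\kappa_l\ge cR_l^d$ is chosen so that $\mathcal A_l1=1$.

*Decomposition.* For $0\le l\le L+1$, let $P_l$ be a best approximant to $f$ of degree $k_l=\lfloor1/(4R_l)\rfloor$. Then $\|f-P_l\|\le C\lambda_l^m$, and $P_{L+1}$ is a constant $c_*$. The zonal operator $\mathcal A_l$ preserves $\Pi_{k_l}$ by the Funk–Hecke formula. On that space, (4) gives $\|I-\mathcal A_l\|\le\pi/8<1/2$. Hence
$$P_l-P_{l+1}=\mathcal A_lv_l\quad\text{with}\quad\|v_l\|\le C\lambda_l^m,\qquad 0\le l\le L .$$

*Passage to the nodes $x_\xi$.* Fix $\xi\in\Xi_l$, and use orthogonal projection onto the tangent space at $\xi$ as a chart. Each point of the grid $C_1s_l\{0,\dots,m\}^d$ is within $2s_l$ of the projection of a nearby node $x_{\xi'}$, $\xi'\in\Xi_l$. Take $C_1$ large in terms of $d$ and $m$; the grid fits in the chart because $s_l\le1/K$.

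By scaling and continuity of the Vandermonde determinant, these perturbed grid points are unisolvent for polynomials of degree at most $m$ in each variable. Their Lagrange functions are bounded by $C$ on the Voronoi cell of $\xi$ in $\Xi_l$.

On that cell, replace $x\mapsto\psi(|y-x|/R_l)$ by its interpolant. By Taylor's formula, the error is at most $C(s_l/R_l)^{m+1}\le C\lambda_l^{-m-1}$, and it is zero unless $|y-\xi|\le2R_l$. Integrate against $v_l/\kappa_l$ and sum over the cells. Since each node is used by $O(1)$ cells, we obtain coefficients $\alpha_\xi$ with
$$\mathcal A_lv_l(y)=\sum_{\xi\in\Xi_l}\alpha_\xi\,\psi(|y-x_\xi|/R_l)+O(\lambda_l^{-1}),\qquad|\alpha_\xi|\le C\lambda_l^m/M_l=Cq_l/\lambda_l. \tag{9}$$

*Passage to neurons.* The function $\phi(t)=-\psi'(|t|)$ is smooth, even and supported in $[-1,1]$. By the Paley–Wiener theorem, $\hat\rho(\zeta)=\hat\phi(|\zeta|)$ defines a smooth real radial function $\rho$ supported in the unit ball $\mathbb B$ of $\mathbb R^{d+1}$. Its one-dimensional marginals equal $\phi$.

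For $U$ in the interior of $\mathbb B$ and $y\in\mathbb S^d$, put
$$g_{\xi,U}(y)=(R_lU+2x_\xi)\cdot(y-x_\xi)=R_lU\cdot(y-x_\xi)-|y-x_\xi|^2 .$$
This affine function vanishes at $x_\xi$ and is negative for $|y-x_\xi|\ge R_l$. For $y\ne x_\xi$,
$$\int_{\mathbb B}H(g_{\xi,U}(y))\rho(U)\,dU=\int_{|y-x_\xi|/R_l}^\infty\phi(t)\,dt=\psi(|y-x_\xi|/R_l).$$

Choose $U$ uniformly in $\mathbb B$. Then choose a sign $\varepsilon$ with conditional mean $\operatorname{vol}(\mathbb B)\alpha_\xi\rho(U)/q_l$, which lies in $[-1,1]$ for large $K$ by (9). For $y\ne x_\xi$ we have
$$q_l\,\mathbb E\,\varepsilon H(g_{\xi,U}(y))=\alpha_\xi\psi(|y-x_\xi|/R_l),\qquad\mathbb P(g_{\xi,U}(y)=0)=0 .$$
For a given $y$, the exception $y=x_\xi$ concerns at most one $\xi\in\Xi_l$ and contributes $O(q_l)$.

Apply Lemma 2 to each group, excluding the null event that $g_{\xi,U}$ vanishes at another node. Only $O(1)$ groups of level $l$ matter at any point. By (8), level $l$ contributes $O(\lambda_l^{-1})$ to the error and to the sum over boundaries. Summing over $l$ and using $\|f-P_0\|\le CK^m$ proves the lemma. □

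We can now prove the main result.

**Theorem 2** *Let $d\ge2$ and $1\le r<(d+1)/2$. There is a constant $C=C(d,r)$ with the following property. For every bounded sigmoidal $\sigma$, every set $X$ of $n$ distinct points of $\mathbb S^d$ and all real $f_1,\dots,f_n$, there is an SNN (1) satisfying (2) such that*
$$\|f-N_n\|\le C\|\sigma\|\,\Omega_r(f,h_X)$$
*for every $f\in C(\mathbb S^d)$ with $f(x_i)=f_i$, $i=1,\dots,n$. In particular,*
$$\|f-N_n\|\le C\|\sigma\|\,\omega(f,h_X),$$
*and $\|f-N_n\|\le C\|\sigma\|\,h_X^r\|f\|_{C^r}$ if $f\in C^r(\mathbb S^d)$.*

*Proof* Steps 1–4 prove the following claim for a suitable $K=K(d,r)$:

> Every continuous $f$ with $\Omega_r(f,h)\le1$ has a threshold interpolant with bound $CT$.

Let $D=\max f-\min f$. If $D\le T$, use the constant $f(x_1)$ and $n-1$ tiny caps. This includes the case $R_0>1$, in which $D=2E_0(f)\le2K^{pr}\le T$. We may therefore assume $D>T$ and $R_0\le1$.

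*Step 1: positions of the stars.* Put
$$W_l=TM_l\lambda_l,\qquad B_l=4\log_2W_l .$$
Then $W_l$ is a power of two and $B_l\le C\log\lambda_l$. Each $\xi\in\Xi_l$ will receive a star of level $l$, whose arms have length $B_l$ and depth at most $B_l$. Such a star lies within $30h$ of its *skeleton*. By this we mean the three tangent segments of length $100B_lh$ that start at its center and pass through the core vertices.

There is $c_1=c_1(d)\in(0,1/4]$ with the following property. Given $\xi\in\mathbb S^d$, $0<s\le1$ and three lines, some point of the sphere within $s/4$ of $\xi$ is at distance at least $c_1s$ from all three lines. Indeed, the excluded part of the cap is covered by $O(1/c_1)$ balls of radius $2c_1s$. Its measure is thus $O(c_1^{d-1}s^d)$, and $d\ge2$. Fix $Q\ge8/c_1$, and take $K$ so large that $100B_lh\le c_1s_l/8$ for all $l$.

We place the skeletons for $l=L,L-1,\dots,0$, so that each skeleton of level $l$ is at least $c_1s_l/2$ from all others of level at least $l$. Suppose the higher levels are placed. Their skeletons are at least $c_1s_{l+1}/2\ge4s_l$ apart, so at most one comes within $s_l$ of a given $\xi\in\Xi_l$. Center the new skeleton within $s_l/4$ of $\xi$, and at least $c_1s_l$ from the three lines of that skeleton, if there is one. New centers are at least $s_l/2$ apart, so the required separation follows.

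Since $c_1s_l/2\ge400h$, the stars are at least $100h$ apart. The star of $\xi$ and its nodes lie within $s_l/3$ of $\xi$, and $s_l^2\le hR_l\le h$. The placement conditions of Section 3 therefore hold.

*Step 2: the tree.* By (4) applied to $P_0-\min f$, and by $\|f-P_0\|\le CK^m$, we have $|f(x)-f(y)|\le CD/K$ whenever $|x-y|\le2s_0$. Choose points of $\Xi_0$ within $s_0$ of a maximum point and of a minimum point of $f$. For large $K$ their stars $S_+$ and $S_-$ are different. Number the vertices of every core $1,2,3$, and let the anchors $x_\pm$ be the third vertices of $S_\pm$. Then
$$f(x_+)-f(x_-)\ge D-CD/K. \tag{10}$$

Order each group arbitrarily, and link vertex 2 of each star to vertex 1 of the next star in its group. For each group of level $l<L$, choose a point of $\Xi_{l+1}$ within $s_{l+1}$ of the group's center. Link vertex 3 of its star to vertex 1 of the first star of the group. Different groups use different points, because $2s_{l+1}<R_l$ for $K>2Q$.

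The links form a tree whose root is the first star of level $L$. The *level* of a link is the level $l$ of the star that it enters at vertex 1.

For a link of level $l$, attach an arm of depth $\log_2W_l$ at each of its two vertices. The ports $x,x'$ of these arms satisfy $|x-x'|\le CR_l$. Choose $z\perp(x-x')$ within $|x-x'|/2$ of $(x+x')/2$, and put
$$g(y)=2z\cdot(y-x)=|x-z|^2-|y-z|^2,\qquad y\in\mathbb S^d .$$
No three points of the sphere are collinear, so for generic $z$ the only zeros of $g$ in $X$ are $x$ and $x'$. Also, $g<0$ outside a ball of radius $CR_l$ about $x$. Assign to the link this function and the sign $+1$.

If vertex 3 of the star of $\xi\in\Xi_l$ is still unused, attach an arm of depth $\log_2(T/q_l)$ there, and let $x_\xi$ be its port. This depth is an integer between $2$ and $B_l$. For every other $\xi$, let $x_\xi$ be any node of its star. Apply Lemma 4, and retain the pairs $(\varepsilon_\xi,g_\xi)$ only for the points $\xi$ of the first kind.

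Let $J$ index the retained functions and the link functions. Then (A1)–(A3) hold, since the link functions subdivide the edges of the tree and the retained functions are additional leaves.

*Step 3: the approximate interpolant.* For $j\in J$, put $c_j^*=\varepsilon_j2^{-i}T$, where $i$ is the common depth of its arms. Thus $c_j^*=\varepsilon_\xi q_l$ for a retained function of level $l$, and $c_j^*=1/(M_l\lambda_l)$ for a link of level $l$.

At any point, only $O(M_l)$ functions of level $l$ are nonnegative. So the links contribute at most $C\sum_l\lambda_l^{-1}\le C$ in total. A ball of radius $2R_l$ contains $O(1)$ discarded points of $\Xi_l$, because these correspond to the anchors or to groups of level $l-1$. So the discarded terms contribute at most $C\sum_lq_l\le C$. By Lemma 4, the function $G=\sum_{j\in J}c_j^*H(g_j)$ satisfies
$$\|f-c_*-G\|\le CK^m,\qquad\sum_{j:\,g_j(y)=0}|c_j^*|\le C. \tag{11}$$

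*Step 4: the weights.* Let $e\in\mathcal B$. For an arm on a star of level $l$,
$$0\le e_A\le2TW_l^{-4}\le W_l^{-3}.$$
Give the root star the weight $\theta T$, with $\theta$ to be chosen. Since the graph is a tree, (5) determines all $t_S$ and all $c_j$, $j\in J$.

Across a link of level $l$, with arms $A$ and $A'$, the star weights differ by $W_l|e_A-e_{A'}|\le W_l^{-2}$. The path from the root to a star of level $l$ has $O(M_k)$ links of each level $k\ge l$, and no others. Moreover, $\sum_{k\ge l}M_kW_k^{-2}\le C/W_l$. Hence, at level $l$,
$$t_S=\theta T+\delta_S,\qquad c_j=\theta c_j^*+\delta_j,\qquad|\delta_S|,|\delta_j|\le C/W_l,$$
where $\delta_S$ and $\delta_j$ are linear functions of $e$ alone. It follows that
$$\sum_{j:\,g_j(y)\ge0}|\delta_j|\le C\sum_lM_l/W_l\le C. \tag{12}$$

The two equations (6) now read
$$c_0+\theta\,(G(x_\pm)+T)=f(x_\pm)+O(1),$$
with $O(1)$ terms that are linear in $e$. By (10), (11) and $D>K^{m+1}$, we have $G(x_+)-G(x_-)\ge D/2$ for large $K$. The equations therefore determine $c_0$ and $\theta$ as affine functions of $e$. Subtracting them and using (11) gives
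$$|\theta-1|\le CK^m/D\le C/K .$$
The oscillation of $G$ is at most $2D$. Hence (11) and (12) give, for every $y$,
$$\begin{aligned}
f(y)-c_0-\sum_jc_jH(g_j(y))&=\theta T+\big(f(y)-f(x_+)\big)-\theta\big(G(y)-G(x_+)\big)+O(1)\\
&=T+O(K^m),
\end{aligned}$$
as well as $\sum_{j:\,g_j(y)=0}|c_j|\le C$.

Since $K^m=T/K$, we can now fix $K=K(d,r)$ so large that (7) holds and $|t_S|\le2T$. Theorem 1 proves the claim. From here on, $T$ is a constant depending only on $d$ and $r$.

*Step 5: conclusion.* Let $\mu$ be the infimum of $\Omega_r(\cdot,h)$ over all continuous functions with the given samples. If the samples are all equal, let $f^*=N_n$ be that constant, which one neuron represents exactly.

Otherwise $\mu>0$, because $E_0$ is bounded below on these functions. Choose one of them, $f^*$, with $\Omega_r(f^*,h)\le2\mu$. All continuous functions within $\mu$ of $f^*$ have $\Omega_r\le3\mu$. The rescaled claim and Lemma 1 give an SNN satisfying (2) and
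$$\|f^*-N_n\|\le C\|\sigma\|\mu .$$

Finally, let $f$ be any continuous function with the given samples. Then $v=f-f^*$ vanishes on $X$. Let $P$ be its best approximant of degree $k=\lfloor1/(2h)\rfloor$. By (4), $\|P\|\le2\max_X|P|\le2E_k(v)$. Hence
$$\|v\|\le3E_k(v)\le3\cdot2^r\,\Omega_r(v,h)\le9\cdot2^r\,\Omega_r(f,h).$$
Since $\mu\le\Omega_r(f,h)$, the first estimate of the theorem follows. The other two follow from (3). □

The following lower bounds apply even to networks chosen with full knowledge of $f$.

**Theorem 3** *Let $\sigma=H$, let $r\ge1$, and let $X$ be any set of $n$ distinct points of $\mathbb S^d$.*

*(a) Samples that are linearly independent over $\mathbb Q$ cannot be interpolated with fewer than $n$ neurons.*

*(b) There is a smooth $f$ with $\|f\|_{C^r}\le1$ such that every SNN (1) interpolating $f$ on $X$ satisfies*
$$\|f-N_n\|\ge\max\{c\,h_X^r,\ \tfrac13\omega(f,h_X)\},\qquad c=c(d,r)>0 .$$

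*Proof* As in Lemma 1, the zero-one matrix of a network interpolating such samples must have rank $n$. This proves (a).

For (b), take $y_0$ at geodesic distance $h$ from $X$. With $\psi$ as in Lemma 4, put
$$f_0(y)=c'h^r\psi\big(\pi|y-y_0|/(2h)\big).$$
This function vanishes on $X$, and $\|f_0\|_{C^r}\le1/2$ for a suitable $c'=c'(d,r)>0$. Let $v$ be a smooth function whose values on $X$ are linearly independent over $\mathbb Q$, and put $f=f_0+\beta v$ with $\beta>0$.

Every $n$-neuron interpolant of $f$ has an invertible zero-one matrix, so
$$\|N_n\|\le\sum_j|c_j|\le\Gamma_n\beta\|v\| .$$
For small $\beta$ we thus have $\|f\|_{C^r}\le1$, $\|f\|\ge c'h^r/2$ and $\|f-N_n\|\ge\frac23\|f\|$. Since $\omega(f,h)\le2\|f\|$, assertion (b) follows. □

For $d\ge2$ and $1\le r<(d+1)/2$, Theorems 2 and 3 show that the worst-case error of the best $n$-neuron Heaviside interpolant on the unit ball of $C^r$ has exact order $h_X^r$, uniformly over all node sets. The restriction on $r$ comes from the discrepancy exponent in (8). We do not claim that it is necessary.
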